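# Exact Learning Time and Misadjustment of the Smoothed Oja Subspace Algorithm for High-Dimensional Spiked Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothed Subspace Network Learning (SNL) algorithm of Delmas and Cardoso drives Oja's learning rule with an exponentially weighted covariance estimate, so that each pattern acts many times. We solve this algorithm in the limit where the dimension $n$ grows and the learning rate is $a/n$, for independent sub-Gaussian patterns whose covariance is that of $r$ sources in white noise. From a random start, a source is learned if its power exceeds an explicit threshold, and is not learned below it. Learning occurs abruptly after an explicit multiple of $n\log n$ patterns, and the error then stays at an explicit level for any polynomial time. All three quantities are expressed through one family of entire functions. The result holds for arbitrary noncritical powers when $a\le 7/4$, and for every $a$ when these powers are equal. We also prove that the threshold and the accuracy are always strictly better than those of an exact eigendecomposition of the smoothed covariance. Finally, for one source, we quantify the improvement of the learning speed/misadjustment tradeoff that Delmas and Cardoso observed by simulation, and show that it can be made arbitrarily large.

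# 1 Introduction

An adaptive subspace estimator with a constant learning rate $\gamma$ is judged by the number of patterns it needs in order to learn and by the error that remains afterwards, called the misadjustment. For Oja's subspace rule [1], or SNL algorithm, Delmas and Cardoso [2] computed the misadjustment to first order in $\gamma$. They also proposed to replace the instantaneous covariance estimate by a recursively smoothed one, and their simulations showed a better tradeoff and a wider range of usable learning rates. Their analysis is local and of first order, so it gives neither the learning time nor the point at which learning fails.

These questions become sharp in high dimension. The first-order misadjustment is proportional to $n\gamma$, so the natural regime is $n\to\infty$ with $n\gamma$ fixed. For rules that use each pattern once, this regime is well understood. The overlaps obey a finite system of differential equations [3], [4], [5], convergence rates are known for the single neuron [6], and a sharp transition on the scale $n\log n$ has recently been established for Oja's algorithm [7].

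Those analyses use the independence between the current weights and the matrix that updates them. Smoothing destroys this independence, because the weights have already adapted to the patterns stored in the covariance estimate. Dynamical mean-field theory treats the reuse of data [8], [9], but it gives implicit equations for two-time kernels on bounded time intervals. Learning from a random start takes an unbounded time on that scale.

The purpose of this paper is to give an explicit solution of the smoothed SNL algorithm over the whole learning period. We show that the algorithm behaves like Oja's deterministic learning equation with modified eigenvalues. If $\alpha$ is the smoothing parameter, the modified signal eigenvalues are read from an entire function $F_\alpha$, and the modified noise eigenvalue is the largest real zero of $F_{\alpha/2}$. The threshold, the learning times and the misadjustment follow. To our knowledge, none of them was known for this algorithm beyond the first-order misadjustment of [2].

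Section 2 describes the algorithm, the pattern model and related work. Section 3 states and proves the main theorem. Section 4 compares the algorithm with exact eigendecomposition and with the unsmoothed rule. The lemmas are proved in the Appendix.

Bold letters denote vectors and matrices, $\|\cdot\|$ is the spectral norm, and $\sigma_J$ is the $J$th largest singular value. For a power series $f(s)$, $f[i]$ is the coefficient of $s^i$ and $f'$ is the derivative in $s$. The positive constants $K$ and $c$ do not depend on $n$ and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if the probability of its complement decreases faster than every power of $n$. We write $t=k/n$ for the time of iteration $k$, and $\eta\stackrel{\rm def}{=}n^{-1/2}(\log n)^3$.

# 2 The smoothed SNL algorithm

## 2.1 The algorithm and the pattern model

The algorithm of [2] updates an $n\times r$ weight matrix by

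$$\mathbf R_{k+1}=\mathbf R_k+\alpha\gamma(\mathbf x_k\mathbf x_k^T-\mathbf R_k),\tag{2.1}$$

$$\mathbf W_{k+1}=\mathbf W_k+\gamma(\mathbf I-\mathbf W_k\mathbf W_k^T)\mathbf R_k\mathbf W_k.\tag{2.2}$$

The patterns are independent and identically distributed, with covariance

$$\mathbf R_x=\mathbf I+\mathbf V\boldsymbol\Theta\mathbf V^T,\qquad \boldsymbol\Theta={\rm Diag}(\theta_1,\dots,\theta_r),\quad \theta_1\ge\dots\ge\theta_r>0,$$

where $\mathbf V=(\mathbf v_1,\dots,\mathbf v_r)$ has orthonormal columns. Each pattern is a linear image of a vector with independent, centered, unit-variance entries whose sub-Gaussian norms are bounded uniformly in $n$. This includes Gaussian patterns, and also independent bounded sources in Gaussian noise.

We take $\mathbf R_0=\mathbf O$. The matrix $\mathbf W_0$ is uniformly distributed among matrices with orthonormal columns and is independent of the patterns. The parameters

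$$r,\quad\theta_j,\quad\alpha>0,\quad a\stackrel{\rm def}{=}n\gamma>0,\quad b\stackrel{\rm def}{=}\alpha a$$

are fixed as $n\to\infty$. Thus $\mathbf R_k$ remembers about $n/b$ patterns. As in [2], we compare $\mathbf P_k=\mathbf W_k\mathbf W_k^T$ with $\mathbf P_*=\mathbf V\mathbf V^T$.

## 2.2 Connections with other algorithms and analyses

Two estimators of a single source of power $\theta$ serve as references. The first is the normalized Oja rule without smoothing. Its squared cosine with the source obeys, in the limit, the logistic equation $dq/dt=2d_{\rm O}\,q(1-q/m_{\rm O})$ [4], where for $a<2\theta$

$$d_{\rm O}=a\theta-\frac{a^2}{2},\qquad m_{\rm O}=\frac{2\theta-a}{\theta(2+a)}.\tag{2.3}$$

The second is the dominant eigenvector of $\mathbf R_k$ in the steady state. It undergoes a transition of the type described in [10]. Put

$$\Omega(\theta)\stackrel{\rm def}{=}\frac{e^{b/\theta}-1-b/\theta}{b},\qquad m_{\rm E}(\theta)\stackrel{\rm def}{=}\frac{1-\Omega(\theta)}{1+\theta\Omega(\theta)},\tag{2.4}$$

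and let $\theta_{\rm E}$ be the point where the decreasing function $\Omega$ equals 1. Specialized to exponential weights, the formulas of weighted principal component analysis [11] give the threshold $\theta_{\rm E}$ and, above it, the squared cosine $m_{\rm E}$. The noise spectrum of $\mathbf R_k$ was computed in [12]. We use these facts only to interpret our results.

Several earlier ideas enter our method. Guionnet and Mazza [13] studied the trace of a propagator driven by a Gaussian matrix process. For exponential correlation its growth rate is given by a zero of a Bessel function, and $F_\beta$ below plays the same role. Resolvent generating functions were used in [14] for gradient flow on a fixed spiked matrix. The closure of our equations reflects the Markov property of processes with free increments [15], and our coordinates are those of the free Appell polynomials [16].

# 3 Asymptotic performance analysis

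## 3.1 Closed form expressions

Let $c_i=b^{i-1}/i$ and $\ell(s)=\sum_{i\ge1}c_is^i=-b^{-1}\log(1-bs)$. For $\beta>0$ define

$$E_\beta(s)\stackrel{\rm def}{=}\exp\Big(-\frac1\beta\sum_{i\ge1}\frac{(bs)^i}{i(i+1)}\Big),\qquad F_\beta(\lambda)\stackrel{\rm def}{=}\sum_{i\ge0}\frac{E_\beta[i]\,\beta^{-\nu-i}}{\Gamma(\nu+i)},\quad \nu=\frac{\lambda-1}{\beta}.\tag{3.1}$$

The function $F_\beta$ is entire. Let $z_\beta$ be its largest real zero, and put

$$\lambda_*\stackrel{\rm def}{=}z_{\alpha/2},\qquad g(\lambda)\stackrel{\rm def}{=}\frac{F_\alpha(\lambda+\alpha)}{F_\alpha(\lambda)}.$$

The modified signal eigenvalue $\lambda(\theta)$ is the unique solution in $(z_\alpha,\infty)$ of

$$\lambda g(\lambda)=1+1/\theta.\tag{3.2}$$

The *learning speed* and the *critical power* are

$$d(\theta)\stackrel{\rm def}{=}a(\lambda(\theta)-\lambda_*),\qquad \theta_c\stackrel{\rm def}{=}\frac1{\lambda_*g(\lambda_*)-1},\tag{3.3}$$

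so that $d(\theta)>0$ exactly when $\theta>\theta_c$. With $\lambda=\lambda(\theta)$, define a series $y$ by $y[0]=1$ and

$$y[i+1]=(\lambda+i\alpha)y[i]-\sum_{l=0}^ic_{l+1}y[i-l]-\theta c_{i+1}.\tag{3.4}$$

For $\theta>\theta_c$, the *final overlap* $m(\theta)\in(0,1)$ is given by

$$\frac1{m(\theta)}\stackrel{\rm def}{=}\sum_{i\ge0}y[i]\,\frac{F_{\alpha/2}(\lambda+i\alpha/2)}{F_{\alpha/2}(\lambda)}.\tag{3.5}$$

Lemma 2 shows that all these quantities are well defined. We abbreviate $\lambda_j=\lambda(\theta_j)$, $d_j=d(\theta_j)$ and $m_j=m(\theta_j)$.

**Theorem 1** *In the model of section 2.1, suppose that no $\theta_j$ equals $\theta_c$, and that either $a\le7/4$ or $\theta_1=\dots=\theta_r$. Let $r'$ be the number of powers exceeding $\theta_c$. Fix $\kappa>1$ and put*

$$k_0=0,\qquad k_j=\frac{n\log n}{2d_j}\quad(1\le j\le r'),\qquad k_{r'+1}=n^\kappa .$$

*For $0\le J\le r'$ and $0<\epsilon<1$, the following limits hold in probability, uniformly for $(1+\epsilon)k_J\le k\le(1-\epsilon)k_{J+1}$:*

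$$\mathbf V^T\mathbf P_k\mathbf V\to{\rm Diag}(m_1,\dots,m_J,0,\dots,0),\qquad \|\mathbf P_k-\mathbf P_*\|_{\rm Fro}^2\to2r-2\sum_{j\le J}m_j.\tag{3.6}$$

The learning curve is therefore a staircase, with a step of height $2m_j$ at iteration $k_j$. For $r=1$ there is no restriction on $a$ or $\alpha$.

## 3.2 A short review of a Perron–Frobenius result

Fix a small $\rho>0$, specified in the proof of Lemma 1. Let $\mathcal B$ be the Banach algebra of power series with norm $\|f\|=\sum_i|f[i]|\rho^i$, ordered coefficientwise. Matrix-valued series are normed in the same way.

We use the following standard result [17, Chapters V and VI]. Let $A$ generate a positive irreducible semigroup on $\mathcal B$ that is compact for $t>0$ and has finite growth bound. Then the spectrum of $A$ consists of eigenvalues, finitely many in each right half-plane. One of them, $z$, is real, algebraically simple, and larger than the real parts of all the others. Its eigenvector $f$ and eigenfunctional $\varphi$ are strictly positive. With $\varphi(f)=1$,

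$$\|e^{tA}(I-f\varphi)\|\le Ke^{z't}\tag{3.7}$$

for every $z'$ exceeding the real parts of the other eigenvalues. We call $z,f,\varphi$ the Perron elements of $A$, and normalize $f(0)=1$.

Put $\ell_t(s)=\ell(s)-\ell(se^{-bt})$ and

$$A_{\beta,t}f\stackrel{\rm def}{=}-\beta sf'+\frac{(1+\ell_t)f-f(0)}s,\qquad B_{\theta,t}f\stackrel{\rm def}{=}A_{\alpha,t}f+\theta f(0)\frac{\ell_t}s.\tag{3.8}$$

Let $A_\beta$ and $B_\theta$ be the same operators with $\ell$ in place of $\ell_t$. They differ from (3.8) by positive operators of norm $O(e^{-bt})$.

The result above applies to $A_\beta$ and $B_\theta$. Indeed, the first term generates the compact positive semigroup $f(s)\mapsto f(se^{-\beta t})$. The remaining terms are bounded and positive, and they couple each coefficient to its neighbors. Finally, the constant coefficient of the solution started from $1$ is at least $e^t$, so the Perron eigenvalues are at least 1.

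## 3.3 Limiting dynamics of the weights

### 3.3.1 Local characterization of the field

We record the dependence between the weights and the stored patterns through

$$\mathbf G_k(s)\stackrel{\rm def}{=}\big((1+\ell_t(s))\mathbf I-s\mathbf R_k\big)^{-1},\qquad p_j\stackrel{\rm def}{=}\frac1{1-\theta_j\ell_t}.$$

The *state* of an $n\times r$ matrix $\mathbf U$ is $X_k(\mathbf U)=(\mathbf Y,\mathbf D)$, where $\mathbf Y$ has rows $\mathbf Y_j$ and

$$\mathbf Y_j=\mathbf v_j^T\mathbf G_k\mathbf U/p_j,\qquad \mathbf D=\mathbf U^T\mathbf G_k\mathbf U-\sum_jp_j\mathbf Y_j^T\mathbf Y_j .$$

Evaluation at $s=0$ gives

$$\mathbf V^T\mathbf U=\mathbf Y(0),\qquad \mathbf U^T\mathbf U=\mathbf Y(0)^T\mathbf Y(0)+\mathbf D(0).\tag{3.9}$$

Let $\mathcal F(t',t)$ be the flow, in the mild sense, of the triangular system

$$\partial_t\mathbf Y_j=aB_{\theta_j,t}\mathbf Y_j,\tag{3.10}$$

$$\partial_t\mathbf D=2aA_{\alpha/2,t}\mathbf D+\frac as\Big(\mathbf Y(0)^T\mathbf Y+\mathbf Y^T\mathbf Y(0)-2\mathbf Y(0)^T\mathbf Y(0)\Big).\tag{3.11}$$

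The parameter $\alpha/2$ appears because a quadratic function of the weights feels the learning rate twice and the forgetting rate once. Write $\boldsymbol\Pi(k',k)=(\mathbf I+\gamma\mathbf R_{k'-1})\cdots(\mathbf I+\gamma\mathbf R_k)$.

**Lemma 1** *The following hold w.o.p. for $k\le n^\kappa$ and $k\le k'\le k+n\log n$, with $t'=k'/n$. Zero powers are allowed.*

*(i) $\|\mathbf R_k\|\le K$, $\|\mathbf W_k^T\mathbf W_k-\mathbf I\|\le K/n$, $\|X_k(\mathbf W_k)\|\le K$ and $\mathbf V^T\mathbf G_k\mathbf V={\rm Diag}(p_j)+O(\eta)$.*

*(ii) For any given function $\mathbf U$ of $\mathbf W_0,\mathbf x_0,\dots,\mathbf x_{k-1}$ with $\|\mathbf U\|\le2$,*

$$\|X_{k'}(\boldsymbol\Pi(k',k)\mathbf U)-\mathcal F(t',t)X_k(\mathbf U)\|\le K\eta\,e^{K(t'-t)}.$$

*(iii) $\mathbf W_{k'}=\boldsymbol\Pi(k',k)\mathbf W_k\mathbf C+O(e^{K(t'-t)}/n)$ for an $r\times r$ matrix with $\|\mathbf C^{\pm1}\|\le e^{K(t'-t)}$.*

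### 3.3.2 Solution of the limiting equations

The next lemma identifies the quantities of section 3.1.

**Lemma 2** *The Perron eigenvalue of $A_\beta$ is $z_\beta$, and $z_\alpha<\lambda_*$. For ${\rm Re}\,\lambda>z_\beta$,*

$$\big((\lambda-A_\beta)^{-1}f\big)(0)=\sum_{i\ge0}f[i]\,\frac{F_\beta(\lambda+(i+1)\beta)}{F_\beta(\lambda)}.\tag{3.12}$$

*For ${\rm Re}\,\lambda>z_\alpha$,*

$$\lambda g(\lambda)-1=\sum_{i\ge1}\pi_i,\qquad \pi_i\stackrel{\rm def}{=}c_i\prod_{l=0}^{i-1}g(\lambda+l\alpha),\tag{3.13}$$

*and this function decreases strictly from $\infty$ to $0$ on $(z_\alpha,\infty)$. The Perron eigenvalue and eigenvector of $B_\theta$ are $\lambda(\theta)$ and $y$. Every eigenvalue of $B_\theta$ with real part exceeding $z_\alpha$ solves (3.2). For $\theta>\theta_c$, the series $f=(\lambda(\theta)-A_{\alpha/2})^{-1}\big((y-1)/s\big)$ is positive and $1+f(0)=1/m(\theta)$.*

With several neurons, a secondary mode of a strong source could compete with a weak source. The bound on $a$ serves only to exclude this.

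**Lemma 3** *If $a\le7/4$, every eigenvalue of $B_\theta$ other than $\lambda(\theta)$ has real part at most $z_\alpha$.*

Under either hypothesis of Theorem 1 we therefore have

$${\rm Re}\,\lambda<\max(\lambda_*,\lambda_r)\quad\text{for every eigenvalue }\lambda\ne\lambda_j\text{ of }B_{\theta_j}.\tag{3.14}$$

The transient caused by $\mathbf R_0=\mathbf O$ is absorbed into moving coordinates.

**Lemma 4** *Let $\lambda=\lambda(\theta)$.*

*(i) There are series $y_t$ and functionals $\varphi_t$, converging exponentially to the Perron elements of $B_\theta$, such that $\varphi_t(y_t)=1$, $y_0$ is a positive constant, and $e^{a\lambda t}y_t$ solves (3.10). Along every solution $Y_t$, the quantity $e^{-a\lambda t}\varphi_t(Y_t)$ is constant. If it is zero, then $\|Y_{t'}\|\le Ke^{a\lambda'(t'-t)}\|Y_t\|$ for $t'\ge t$ and any fixed $\lambda'$ exceeding the real parts of the other eigenvalues.*

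*(ii) The same holds for $\partial_tD=2aA_{\alpha/2,t}D$, with series $f^*_t$, functionals $\psi_t$, and $2a,\lambda_*$ in place of $a,\lambda$.*

*(iii) If $r=1$ and $\theta>\theta_c$, the solution of (3.10)–(3.11) started from $(y_0,0)$ is $(e^{a\lambda t}y_t,e^{2a\lambda t}f_t)$, where $f_t$ converges exponentially to the series $f$ of Lemma 2.*

### 3.3.3 Proof of Theorem 1

We work on the event of Lemma 1 and fix $J$ such that the interval in the theorem is nonempty. We may decrease $\epsilon$, since this strengthens the claim. A superscript $j$ marks the objects of Lemma 4 for $\theta_j$.

*Coordinates.* Let $\mathbf Z$ be the $J\times r$ matrix with rows $\mathbf Z_j=\varphi^j_t(\mathbf Y_j)/\sqrt{m_j}$. Decompose a state as

$$\mathbf Y_j=\sqrt{m_j}\,\mathbf Z_jy^j_t+\mathbf Y_j^\perp\quad(j\le J),\qquad \mathbf Y_j=\mathbf Y_j^\perp\quad(j>J),$$

$$\mathbf D=\sum_{j\le J}m_j\mathbf Z_j^T\mathbf Z_jf^j_t+\mathbf Mf_t^*+\mathbf D^\perp,\qquad\psi_t(\mathbf D^\perp)=\mathbf O,$$

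where $\mathbf M$ does not depend on $s$. Put $\mathcal E=\|\mathbf Y^\perp\|+\|\mathbf D^\perp\|$. Replacing $\mathbf U$ by $\mathbf{UC}$ multiplies $\mathbf Z$ and $\mathbf Y^\perp$ on the right by $\mathbf C$, and transforms $\mathbf M$ and $\mathbf D^\perp$ by congruence. For bounded states, (3.9) and $m_j(1+f^j(0))=1$ give

$$\mathbf U^T\mathbf U=\mathbf Z^T\mathbf Z+\mathbf M+O(\mathcal E+e^{-ct}).\tag{3.15}$$

Run the flow for a time $L$, and then multiply $\mathbf Y$ by $e^{-a\lambda_*L}$ and $\mathbf D$ by $e^{-2a\lambda_*L}$. With $\boldsymbol\Delta={\rm Diag}(d_1,\dots,d_J)$, Lemma 4 shows that $\mathbf Z$ becomes $e^{\boldsymbol\Delta L}\mathbf Z$ and that $\mathbf M$ changes by $O(\|\mathbf Y^\perp\|)$. The new remainders have norms at most

$$Ke^{d''L}\|\mathbf Y^\perp\|\qquad\text{and}\qquad Ke^{-cL}\|\mathbf D^\perp\|+O(\|\mathbf Y^\perp\|).\tag{3.16}$$

Here $K$ does not depend on $L$, while the $O$ terms may. By (3.14), we can choose $d''$ and a number $d'>d''$ as follows:

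- if $J<r'$, then $d'>0$ and $(1-\epsilon)d'<d_{J+1}$;
- if $J=r'<r$, then $d'<0$;
- if $J=r$, then $d'>0$ and $(1+\epsilon)d'<d_r$, after decreasing $\epsilon$.

Fix an integer $L$ with $2Ke^{d''L}\le e^{d'L}$ and $4Ke^{-cL}\le1/2$.

*Initial phase.* Let $T$ be the multiple of $L$ nearest to $\epsilon_1\log n$, where $\epsilon_1>0$ is small. Since $\mathbf G_0=\mathbf I$, the state of $\mathbf W_0$ is $(\mathbf O,\mathbf I)+O(\eta)$ w.o.p. The flow takes $(\mathbf O,\mathbf I)$ to a fixed positive multiple of $(\mathbf O,e^{2a\lambda_*t}f_t^*\mathbf I)$. Lemma 1 then gives $\mathbf V^T\mathbf W_k=o(1)$ for $t\le T$, and

$$\mathcal E(T)\le n^{-1/2+K\epsilon_1}.\tag{3.17}$$

Because $\mathbf W_{nT}$ is nearly orthonormal, the matrix $\mathbf C$ of Lemma 1(iii) for $[0,T]$ has all its singular values of order $e^{-a\lambda_*T}$.

Suppose $J\ge1$. The $\mathbf Z$ coordinate of $\boldsymbol\Pi(nT,0)\mathbf U$ is linear in $\mathbf U$. Write it as ${\rm Diag}(e^{a\lambda_jT})\mathbf Q^T\mathbf U$, where the $n\times J$ matrix $\mathbf Q$ depends only on the patterns. The initial state of $\mathbf U=\mathbf V$ is $(\mathbf I,\mathbf O)$, so Lemmas 1 and 4 give

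$$\mathbf Q^T\mathbf V=\big[{\rm Diag}(\varphi_0^j(1)/\sqrt{m_j}),\ \mathbf O\big]+o(1).$$

The diagonal entries are positive, hence $\sigma_J(\mathbf Q)\ge c$.

The matrix $\mathbf W_0$ is independent of $\mathbf Q$. Its coordinates in an orthonormal basis of the range of $\mathbf Q$, multiplied by $\sqrt n$, converge in law to a standard Gaussian $J\times r$ matrix. Thus, with probability tending to one, the state of $\mathbf W_{nT}$ satisfies

$$\sigma_J(\mathbf Z(T))\ge\frac{c\,e^{d_JT}}{\sqrt n\,\log n}.\tag{3.18}$$

The error in Lemma 1(iii) is $O(n^{-1+K\epsilon_1})$ and does not affect this bound.

*One block of length $L$.* Let $t\ge T$, put $\delta=\mathcal E+\eta+e^{-ct}$, and mark values at time $t+L$ by a subscript $+$. Let $\widetilde{\mathbf C}=e^{a\lambda_*L}\mathbf C$, with $\mathbf C$ the matrix of Lemma 1(iii) for this block. The weights are orthonormal up to $O(1/n)$ at both ends, so (3.15) yields

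$$\widetilde{\mathbf C}\widetilde{\mathbf C}^T=\big(\mathbf I+\mathbf Z^T(e^{2\boldsymbol\Delta L}-\mathbf I)\mathbf Z\big)^{-1}+O(\delta),\qquad \mathbf Z_+=e^{\boldsymbol\Delta L}\mathbf Z\widetilde{\mathbf C}+O(\eta).\tag{3.19}$$

As long as $\delta$ is small, $\|\widetilde{\mathbf C}\|\le2$, and (3.16) gives

$$\|\mathbf Y_+^\perp\|\le e^{d'L}\|\mathbf Y^\perp\|+O(\eta),\qquad\|\mathbf D_+^\perp\|\le\tfrac12\|\mathbf D^\perp\|+O(\|\mathbf Y^\perp\|+\eta).\tag{3.20}$$

Start from (3.17) and take $\epsilon_1$ small enough. By induction and the choice of $d'$, we have $\delta\le n^{-c}$ up to iteration $(1-\epsilon)k_{J+1}$ if $J<r$, and up to $(1+\epsilon)k_r$ if $J=r$.

For $J\ge1$, apply to (3.19) the identity $\mathbf Z(\mathbf I+\mathbf Z^T\mathbf N\mathbf Z)^{-1}\mathbf Z^T=((\mathbf Z\mathbf Z^T)^{-1}+\mathbf N)^{-1}$. It shows that $(\mathbf Z_+\mathbf Z_+^T)^{-1}$ equals

$$\mathbf I+e^{-\boldsymbol\Delta L}\big((\mathbf Z\mathbf Z^T)^{-1}-\mathbf I\big)e^{-\boldsymbol\Delta L}\tag{3.21}$$

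up to a factor $1+O(\delta+\eta/\sigma_J(\mathbf Z))$ in the order of symmetric matrices. Expression (3.21) is the solution map of Oja's learning equation with eigenvalues $\lambda_1,\dots,\lambda_J$ above a noise level $\lambda_*$.

Let $\chi=\|(\mathbf Z\mathbf Z^T)^{-1}-\mathbf I\|$. By (3.18), $\eta\sqrt{1+\chi}\le n^{-c}$ at time $T$. While this bound holds,

$$\chi_+\le(e^{-2d_JL}+Kn^{-c})\chi+Kn^{-c}.$$

This recursion preserves the bound, and it gives

$$\chi(t)\le n^{1+o(1)}e^{-(2d_J-o(1))t}+Kn^{-c}.$$

Hence $\chi=o(1)$ for $k\ge(1+\epsilon)k_J$.

*Persistence when $J=r$.* Near iteration $(1+\epsilon)k_r$, the square matrix $\mathbf Z$ is nearly orthogonal. Then (3.19) gives $\|\widetilde{\mathbf C}\|\le2e^{-d_rL}$, so the factor $e^{d'L}$ in (3.20) improves to $e^{(d'-d_r)L}<1$. The bounds on $\mathcal E$ and $\chi$ now persist, by joint induction, up to $n^\kappa$.

The same estimates for blocks shorter than $L$ cover the intermediate iterations. Thus $\mathcal E=o(1)$ and $\mathbf Z\mathbf Z^T=\mathbf I+o(1)$ in the stated interval, for $t\ge T$. By (3.9), this proves the first limit in (3.6). The second follows from $\|\mathbf P_k-\mathbf P_*\|^2_{\rm Fro}=2r-2{\rm Tr}(\mathbf V^T\mathbf P_k\mathbf V)+O(1/n)$. ∎

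# 4 Analysis of the results

## 4.1 Comparison with exact eigendecomposition

Recursion (2.2) may be viewed as an inexpensive substitute for diagonalizing $\mathbf R_k$. In fact it is strictly more accurate, and it learns sources that lie below the spectral threshold of $\mathbf R_k$.

**Theorem 2** *For all $a,\alpha>0$ we have $\theta_c<\theta_{\rm E}$. For every $\theta>\theta_{\rm E}$,*

$$m(\theta)>m_{\rm E}(\theta),\qquad d(\theta)\ge a\int_{\theta_{\rm E}}^\theta\frac{m_{\rm E}(u)}{1+u}\,du.\tag{4.1}$$

The reason is that the lag of the weights spreads the influence of each pattern over time. The next lemma makes this precise, with $\omega_\theta(u)$ describing the influence of a pattern of age $u$.

**Lemma 5** *For $\theta>0$, let $\pi_i$ be given by (3.13) at $\lambda(\theta)$. There is a function $\omega_\theta=\sum_{i\ge1}\pi_i\omega_{\theta,i}$, pointwise nonincreasing in $\theta$, in which $\omega_{\theta,i}$ is the convolution of a probability density with the exponential density of rate $ib$. If $\theta>\theta_c$, then*

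$$\frac{1-m(\theta)}{1+\theta m(\theta)}\le\int\omega_\theta^2 .\tag{4.2}$$

*Proof of Theorem 2.* Let $s_0=(1-e^{-b/\theta})/b$ and $\pi_i^0=c_is_0^i$. Both $(\pi_i)$ and $(\pi_i^0)$ have sum $1/\theta$. Since $g$ decreases, $\log(\pi_i/\pi_i^0)$ is concave in $i$ when extended by $0$ at $i=0$. So $\pi_i-\pi_i^0$ changes sign at most once, from positive to negative. It follows that

$$\sum_iu_i\pi_i\le\sum_iu_i\pi^0_i\quad\text{for every nonnegative increasing sequence }(u_i).\tag{4.3}$$

The inner product of two translated exponential densities of rates $ib$ and $lb$ is at most $bil/(i+l)$, with equality only for equal translations. Using (4.3) in each index,

$$\int\omega_\theta^2<\sum_{i,l}\frac{bil}{i+l}\pi_i\pi_l\le\sum_{i,l}c_{i+l}s_0^{i+l}=s_0\ell'(s_0)-\ell(s_0)=\Omega(\theta).\tag{4.4}$$

Let $\theta\downarrow\theta_c$. By Lemma 2,

$$1/m-1\ge y[1]\,\big((\lambda-A_{\alpha/2})^{-1}1\big)(0).$$

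The factor $y[1]=\lambda-1-\theta$ has a positive limit and the other factor diverges, so $m\to0$. Then (4.2) and monotonicity give $\int\omega_{\theta_c}^2\ge1$. By (4.4), $\Omega(\theta_c)>1$, that is, $\theta_c<\theta_{\rm E}$. For $\theta>\theta_{\rm E}$, (4.2) and (4.4) give $m>m_{\rm E}$.

For the speed, put $w=-\lambda\,(d/d\lambda)\log g$, which exceeds 1 by Lemma 2. The function $g$ is the Laplace transform of a positive function, so it is log-convex. Differentiating (3.13) and using (4.3),

$$(1+1/\theta)(w-1)\le w\sum_ii\pi_i\le w\,(\Omega+1/\theta).$$

For $\theta>\theta_{\rm E}$ this reads $w-1\le1/(\theta m_{\rm E})$. Differentiating (3.2) now gives

$$\frac{d\log\lambda(\theta)}{d\theta}=\frac1{\theta(1+\theta)(w-1)}\ge\frac{m_{\rm E}(\theta)}{1+\theta}.$$

Since $1\le\lambda_*<\lambda(\theta_{\rm E})$, we have $\lambda(\theta)-\lambda_*\ge\log(\lambda(\theta)/\lambda(\theta_{\rm E}))$. Integration completes the proof. ∎

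## 4.2 The learning speed/misadjustment tradeoff

Take $r=1$. By Theorem 1, for $\theta>\theta_c$ the learning time is $n\log n/(2d)$ and the misadjustment is $2(1-m)$.

**Corollary** *Fix $\theta>0$.*

*(i) For fixed $\alpha$, as $a\to0$,*

$$2(1-m)=a\,\frac{\alpha}{\alpha+\theta}\,\frac{1+\theta}{\theta}+O(a^2),\qquad d=a\theta+O(a^2).\tag{4.5}$$

*If the smoothed and unsmoothed rules are tuned to the same misadjustment, then $d/d_{\rm O}\to1+\theta/\alpha$ as this misadjustment tends to zero.*

*(ii) For every $\bar m<1$ and $\bar d<\infty$ there are $a$ and $\alpha$ with $m>\bar m$ and $d>\bar d$. In contrast, $d_{\rm O}\le\theta^2/2$ for every $a$.*

*Proof.* (i) For fixed $\rho$, the operators depend analytically on $b$ through bounded terms. At $b=0$ they are triangular. The simple dominant eigenvalues of $A_{\alpha/2}$ and $B_\theta$ are then $1$ and $1+\theta$, both with eigenvector $1$. Hence $\lambda_*=1+O(b)$ and $\lambda(\theta)=1+\theta+O(b)$.

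The first-order correction to $y$ lies in the span of $1$ and $s$, which is invariant at $b=0$. Equation (3.4) with $i=1$ gives

$$y=1+\frac{(1+\theta)b}{2(\alpha+\theta)}\,s+O(b^2).$$

By Lemma 2, $1/m-1=y[1]/\theta+O(b^2)$, which is (4.5). The ratio of speeds follows from (2.3).

(ii) Choose $b$ so small that $\theta_{\rm E}<\theta$ and $m_{\rm E}(\theta)>\bar m$. Let $a\to\infty$ with $\alpha=b/a$ and apply (4.1), in which the integral depends only on $b$ and $\theta$. ∎

The leading term of the misadjustment in (4.5) is formula (3.47) of [2] for this model. Thus (3.5) extends that formula to misadjustments of order one. The learning times include the time needed to fill the covariance estimate, since we start from $\mathbf R_0=\mathbf O$. The price of the gain in (ii) is the storage of an $n\times n$ matrix.

# 5 Conclusion

For sources in white noise, under the hypotheses of Theorem 1, we have obtained the threshold, the learning times and the misadjustment of the smoothed SNL algorithm in high dimension. In this stationary setting the algorithm is more accurate than the eigendecomposition of the matrix that drives it. For one source, smoothing also removes the upper limit on the learning speed of Oja's rule.

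We have not treated critical powers or colored noise. For unequal powers with $a>7/4$, the proof of Theorem 1 applies whenever (3.14) holds, but we do not claim that it always holds. We have also not proved that $d>d_{\rm O}$ at equal misadjustment for every pair $(a,\alpha)$.

# Appendix

**Proof of Lemma 1** We use the sub-Gaussian covariance bounds and the Hanson–Wright and Bernstein inequalities [18], the last in its martingale form.

W.o.p., the sum of $\mathbf x_i\mathbf x_i^T$ over any $n$ consecutive patterns in the range considered has norm at most $Kn$. For a large constant $K_1$, the sum over any $K_1n$ consecutive patterns is at least $n\mathbf I$. Hence $\|\mathbf R_k\|\le K_0$, and $\mathbf R_k\ge c\mathbf I$ for $k\ge K_1n$. We stop all processes if $\|\mathbf R_k\|$ exceeds $K_0$.

Let $\mathbf E_k=\mathbf W_k^T\mathbf W_k-\mathbf I$ and $\mathbf H_k=\mathbf W_k^T\mathbf R_k\mathbf W_k$. While $\|\mathbf E_k\|\le1/2$,

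$$\mathbf E_{k+1}=(\mathbf I-\gamma\mathbf H_k)\mathbf E_k(\mathbf I-\gamma\mathbf H_k)+O(n^{-2}),$$

$$\mathbf W_{k+1}=(\mathbf I+\gamma\mathbf R_k)\mathbf W_k(\mathbf I-\gamma\mathbf H_k)+O(n^{-2}).$$

The first relation gives $\|\mathbf E_k\|\le K/n$ by induction, and the second gives (iii).

Choose $\rho$ so small that $\|\mathbf G_k(s)\|\le3/2$, $|bs|\le1/8$ and $|\theta_1\ell_t(s)|\le1/2$ for $|s|\le3\rho$. If $f$ is analytic and bounded on this disc, the norms of $f$, $sf'$ and $s(sf')'$ in $\mathcal B$ are at most an absolute constant times its supremum. In particular the states of $\mathbf W_k$ are bounded.

Write $\mathbf G=\mathbf G_k$ and $\mathbf x=\mathbf x_k$, and let $\widetilde{\mathbf G}$ be $\mathbf G_{k+1}$ computed with $\mathbf x=\mathbf 0$. We have $\partial_t\ell_t=bs(\ell'-\ell_t')$ and $\mathbf G'=(\mathbf R_k-\ell_t'\mathbf I)\mathbf G^2$. Therefore

$$\widetilde{\mathbf G}=\mathbf G-\frac{bs}n(\mathbf G'+\ell'\mathbf G^2)+O(n^{-2}),\qquad \mathbf G_{k+1}=\widetilde{\mathbf G}+\frac{bs}n\,\frac{\widetilde{\mathbf G}\mathbf x\mathbf x^T\widetilde{\mathbf G}}{1-bs\,\mathbf x^T\widetilde{\mathbf G}\mathbf x/n}.$$

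Put $\tau={\rm Tr}\,\mathbf G/n$ and $\zeta=1/(1-bs\tau)$. Hanson–Wright, applied to each Taylor coefficient, gives $\mathbf x^T\widetilde{\mathbf G}\mathbf x/n=\tau+O(n^{-1/2}\log n)$ w.o.p. For bounded vectors $\mathbf u,\tilde{\mathbf u}$ determined by the past, we also have $\mathbf u^T\widetilde{\mathbf G}\mathbf x=O(\log n)$ w.o.p. Consequently

$$\mathbf u^T(\mathbf G_{k+1}-\mathbf G)\tilde{\mathbf u}=\frac{bs}n\,\mathbf u^T\Big[-\mathbf G'+(\zeta-\ell')\mathbf G^2+\zeta\,\mathbf G\mathbf V\boldsymbol\Theta\mathbf V^T\mathbf G\Big]\tilde{\mathbf u}+\frac{\xi_k}n+O\Big(\frac\eta n\Big).\tag{A.1}$$

Here $\xi_k$ is a martingale difference whose $i$th coefficient has conditional sub-exponential norm at most $K(3\rho)^{-i}$. The normalized trace obeys the same relation, with the term in $\mathbf V$ and the martingale absorbed in the error.

We have $f-(b/n)sf'=f(se^{-b/n})+O(n^{-2})$ for the functions involved. So (A.1) can be summed by variation of constants with the contractions $f(s)\mapsto f(se^{-bt})$. Over a unit of time, Bernstein's inequality, applied coefficientwise, bounds the martingale contribution by $O(\eta)$ w.o.p.

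Let $\mathcal D=\partial_t+bs\,\partial_s$, and note that

$$\zeta-\ell'=bs\zeta\ell'(\tau-1),\qquad\mathcal Dp_j=bs\ell'\theta_jp_j^2 .$$

Both $\tau-1$ and $\mathbf V^T\mathbf G\mathbf V-{\rm Diag}(p_j)$ vanish at $t=0$ and at $s=0$. On series vanishing at $s=0$, the contraction has norm $e^{-bt}$. In the equation for each of these two deviations, the remaining terms that contain it carry a factor $s$. Decreasing $\rho$ bounds those terms by $b/2$ times its norm. Gronwall's inequality on successive unit intervals gives $\tau-1=O(\eta)$, and then the last assertion of (i).

Now let $\mathbf U_{k+1}=(\mathbf I+\gamma\mathbf R_k)\mathbf U_k$, which is independent of $\mathbf x_k$. Put $\mathbf S_j=\mathbf v_j^T\mathbf G\mathbf U$ and $\mathbf N=\mathbf U^T\mathbf G\mathbf U$. By (A.1) and $s\mathbf R_k\mathbf G=(1+\ell_t)\mathbf G-\mathbf I$, these satisfy the integrated form of

$$\mathcal D\mathbf S_j=bs\ell'\theta_jp_j\mathbf S_j+\frac as\big((1+\ell_t)\mathbf S_j-\mathbf S_j(0)\big),$$

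$$\mathcal D\mathbf N=bs\ell'\sum_j\theta_j\mathbf S_j^T\mathbf S_j+\frac{2a}s\big((1+\ell_t)\mathbf N-\mathbf N(0)\big),$$

up to $O(\eta e^{K(t'-t)})$. Apply Gronwall's inequality first to $\mathbf S_j$ and then to $\mathbf N$. Since $\mathcal D$ is a derivation, the substitution $\mathbf S_j=p_j\mathbf Y_j$, $\mathbf N=\mathbf D+\sum_jp_j\mathbf Y_j^T\mathbf Y_j$ cancels the terms in $\ell'$ and gives (3.10)–(3.11). This proves (ii). ∎

**Proof of Lemma 2** From (3.1), $-\beta iE_\beta[i]=\sum_{l\ge2}c_lE_\beta[i-l+1]$. Together with $\Gamma(u+1)=u\Gamma(u)$, this gives

$$\lambda F_\beta(\lambda+\beta)=F_\beta(\lambda)+\sum_{l\ge1}c_lF_\beta(\lambda+l\beta).\tag{A.2}$$

Also $F_\beta(\lambda+i\beta)\sim\beta^{-\nu-i}/\Gamma(\nu+i)$ as $i\to\infty$. So $\Lambda_\lambda(f)=\sum_if[i]F_\beta(\lambda+(i+1)\beta)$ is a bounded nonzero functional on $\mathcal B$. Testing on monomials and using (A.2), we obtain

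$$\Lambda_\lambda\big((\lambda-A_\beta)f\big)=F_\beta(\lambda)f(0).$$

Thus every zero of $F_\beta$ lies in the spectrum of $A_\beta$. Taking for $f$ the Perron eigenvector shows that the Perron eigenvalue is a zero. It therefore equals $z_\beta$, and (3.12) follows. Dividing (A.2) by $F_\alpha(\lambda)$ gives (3.13).

The function in (3.13) equals $((\lambda-A_\alpha)^{-1}(\ell/s))(0)$. It is the Laplace transform of a positive function, and by (3.7) it has a pole at $z_\alpha$. Hence it decreases strictly from $\infty$ to $0$.

Let $f$ be the Perron eigenvector of $A_\alpha$. Then $A_{\alpha/2}f=z_\alpha f+(\alpha/2)sf'$ and $B_\theta f=z_\alpha f+\theta\ell/s$. Applying the Perron functionals of $A_{\alpha/2}$ and $B_\theta$ shows that both Perron eigenvalues exceed $z_\alpha$.

An eigenvector $y$ of $B_\theta$ with ${\rm Re}\,\lambda>z_\alpha$ satisfies $y=\theta y(0)(\lambda-A_\alpha)^{-1}(\ell/s)$. So $y(0)\ne0$, and evaluation at $0$ gives (3.2). Written coefficientwise, the eigenvalue equation is (3.4). The last assertion follows from positivity of the resolvent and from (3.12) with $\beta=\alpha/2$. ∎

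**Proof of Lemma 3** Write $z=z_\alpha$ and $g_i=g(\lambda+i\alpha)$, for ${\rm Re}\,\lambda>z$. By (3.13),

$$\frac1{g(\lambda)}=\lambda-\sigma(\lambda),\qquad\sigma(\lambda)\stackrel{\rm def}{=}\sum_{i\ge1}c_i\,g_1\cdots g_{i-1},$$

and (3.2) becomes $\lambda=(1+\theta)\sigma(\lambda)$. This equation has one real root. So it suffices to show that ${\rm Im}\,\sigma\le0$ when ${\rm Im}\,\lambda>0$.

On the real axis $\sigma$ decreases from $\sigma(z+)=z$, so $g(\lambda)\le1/(\lambda-z)$. In general $|g(\lambda)|\le g({\rm Re}\,\lambda)$. Throughout the half-plane we therefore have

$$|\sigma|\le z,\qquad{\rm Re}\,g>0,\qquad|bg_i|\le a/i .$$

By Cauchy's estimate, $|d\sigma/d\lambda|<1$ for ${\rm Re}\,\lambda>2z$. In that region ${\rm Im}\,\lambda>0$ implies ${\rm Im}\,g(\lambda)<0$.

Suppose now that ${\rm Im}\,\lambda>0$ and ${\rm Im}\,g_i<0$ for all $i\ge1$. Write

$$\sigma=1+\tfrac b2\,g_1T_2,\qquad T_i=1+\tfrac i{i+1}\,bg_iT_{i+1}\quad(i\ge2).$$

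Each $T_i$, and each of its truncations, satisfies

$$|T_i-1|\le\sum_{l\ge1}\frac{2a^l}{(l+2)!}=\frac{2(e^a-1-a-a^2/2)}{a^2}<0.97\qquad(a\le7/4).$$

So its real part is positive. A product of two numbers in the closed fourth quadrant has nonpositive imaginary part. Downward induction on the truncations therefore puts every $T_i$ in that quadrant. Hence ${\rm Im}\,\sigma(\lambda)\le0$ and ${\rm Im}\,g(\lambda)<0$. Moving left in steps of $\alpha$ covers the whole half-plane. ∎

**Proof of Lemma 4** Let $\Phi(t',t)$ be the positive evolution family of (3.10), and let $\varphi$ be the Perron functional of $B_\theta$. The perturbation $B_{\theta,t}-B_\theta$ has norm $O(e^{-bt})$, so Gronwall's inequality gives $\|\Phi(t',t)\|\le Ke^{a\lambda(t'-t)}$. By variation of constants, the limit

$$\varphi_t\stackrel{\rm def}{=}\lim_{t'\to\infty}e^{-a\lambda(t'-t)}\varphi\circ\Phi(t',t)$$

exists, is nonnegative, and equals $\varphi+O(e^{-bt})$. It has the stated conservation property.

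Since $\Phi(t,0)1\ge1$ coefficientwise and $\varphi_t(1)>0$ for large $t$, we have $\varphi_0(1)>0$. Set $y_t=e^{-a\lambda t}\Phi(t,0)1/\varphi_0(1)$. By (3.7) and variation of constants, $y_t\to y$ exponentially.

If $\varphi_t(Y_t)=0$, then $|\varphi(Y_t)|\le Ke^{-bt}\|Y_t\|$, so $\|Y_t\|\le2\|(I-y\varphi)Y_t\|$ for large $t$. Applying (3.7) and Gronwall's inequality to $(I-y\varphi)Y_t$ proves the last claim of (i). Part (ii) is proved in the same way.

In (iii),

$$\partial_tf_t=2a\Big[(A_{\alpha/2,t}-\lambda)f_t+y_t(0)\,\frac{y_t-y_t(0)}s\Big].$$

The homogeneous part is exponentially stable because $\lambda>\lambda_*$, and the coefficients converge exponentially. So $f_t$ converges exponentially to the equilibrium $f$. ∎

**Proof of Lemma 5** The claim concerns deterministic functions, so we may take Gaussian patterns and $r=1$. Let $h(u)=abe^{-bu}1_{u\ge0}$ and $\mathbf u(t)=\boldsymbol\Pi(\lfloor nt\rfloor,0)\mathbf v_1$. The Wick expansion for Wishart matrices [19] gives

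$$a^p\,{\rm E}\,\mathbf v_1^T\mathbf R_{\lfloor nt_1\rfloor}\cdots\mathbf R_{\lfloor nt_p\rfloor}\mathbf v_1\to\sum_{\mathcal P}(1+\theta)^{o(\mathcal P)}\prod_{I\in\mathcal P}\int_0^\infty\prod_{i\in I}h(t_i-\tau)\,d\tau .\tag{A.3}$$

The sum is over the noncrossing partitions of $\{1,\dots,p\}$, and $o(\mathcal P)$ counts the outer blocks, those not nested in another block. A block collects the occurrences of one pattern. A nested block contributes a normalized trace of a power of $\mathbf R_x$, which tends to 1. An outer block leaves a factor $\mathbf R_x$ acting on $\mathbf v_1$.

On the event $\|\mathbf R_k\|\le K_0$, the expansion of $\boldsymbol\Pi$ in ordered products converges uniformly on bounded time intervals. We can therefore sum (A.3) to obtain the limiting means $\mu(t)$ of $\mathbf v_1^T\mathbf u(t)$ and $C(t,\tilde t)$ of $\mathbf u(t)^T\mathbf u(\tilde t)$, restricted to this event. The kernel $C$ is positive semidefinite. For $\theta>\theta_c$, Lemmas 1 and 4 give a constant $\mu_\infty>0$ such that

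$$e^{-a\lambda t}\mu(t)\to\mu_\infty,\qquad e^{-2a\lambda t}C(t,t)\to\mu_\infty^2/m.\tag{A.4}$$

Let $H(t,u)$ be the sum defining $\mu$, with $\theta=0$ and all times restricted to $[u,t]$. Lemma 1 with zero power, and positivity, give

$$H(t,u)\le\bar H(t-u),\qquad\bar H(t)\stackrel{\rm def}{=}(e^{atA_\alpha}1)(0),\qquad a\int_0^\infty e^{-a\lambda t}\bar H(t)\,dt=g(\lambda).$$

In the expansion of $C(t,t)$, call a block a *bridge* if it meets both copies of $\mathbf u(t)$. Partitions without a bridge contribute $\mu(t)^2$. Otherwise the bridges are nested, and we isolate the innermost one.

Suppose that it occupies the times $u_1>\dots>u_i=u$ in one copy. The gaps between these times, and the gap from $u_1$ to $t$, contain only nested blocks. Summing over them produces

$$\Gamma_\tau(t,u)=\sum_{i\ge1}\int H(t,u_1)h(u_1-\tau)\cdots H(u_{i-1},u_i)h(u_i-\tau)\,du_1\cdots du_{i-1}.$$

The other copy produces $\Gamma_\tau(t,\tilde u)$. What lies outside the bridge is a partition contributing to $C(u,\tilde u)$. The isolated bridge is an outer block exactly when this remaining partition has no bridge. Hence

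$$C(t,t)=\mu(t)^2+\int_0^t\!d\tau\int_0^t\!\!\int_0^t\Gamma_\tau(t,u)\Gamma_\tau(t,\tilde u)\big[C(u,\tilde u)+\theta\mu(u)\mu(\tilde u)\big]\,du\,d\tilde u.\tag{A.5}$$

Let $\bar\Gamma\ge\Gamma$ be obtained by replacing $H$ with $\bar H$, and define, for every $\theta>0$,

$$\omega_\theta(t-\tau)\stackrel{\rm def}{=}\int_\tau^t\bar\Gamma_\tau(t,u)\,e^{-a\lambda(\theta)(t-u)}\,du .$$

This is nonincreasing in $\theta$. In its $i$th term, use the gaps $q_0=t-u_1$ and $q_l=u_l-u_{l+1}$, and the delay $q=u_i-\tau\ge0$. These variables add up to $t-\tau$, and the integrand is

$$(ab)^ie^{-ibq}\prod_{l=0}^{i-1}\bar H(q_l)\,e^{-a(\lambda+l\alpha)q_l}.$$

This term is a convolution of the stated form, with mass $c_i\prod_{l<i}g(\lambda+l\alpha)=\pi_i$. In particular $\omega_\theta$ is square integrable, since $\sum_ii\pi_i<\infty$.

Finally, in (A.5) use $\Gamma\le\bar\Gamma$ and $C(u,\tilde u)\le\sqrt{C(u,u)C(\tilde u,\tilde u)}$, divide by $\mu_\infty^2e^{2a\lambda t}$, and let $t\to\infty$. By (A.4) and dominated convergence,

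$$\frac1m\le1+\Big(\frac1m+\theta\Big)\int\omega_\theta^2,$$

which is (4.2). ∎

## References

[1] E. Oja, "Neural networks, principal components and subspaces," *International Journal of Neural Systems*, vol. 1, pp. 61-68, 1989.

[2] J.P. Delmas, J.F. Cardoso, "Asymptotic distributions associated to Oja's learning equation for neural networks," *IEEE Trans. on Neural Networks*, vol. 9, no. 6, 1998.

[3] M. Biehl, E. Schlösser, "The dynamics of on-line principal component analysis," *Journal of Physics A*, vol. 31, 1998.

[4] C. Wang, Y.M. Lu, "Online learning for sparse PCA in high dimensions: exact dynamics and phase transitions," arXiv:1609.02191, 2016.

[5] C. Wang, Y.C. Eldar, Y.M. Lu, "Subspace estimation from incomplete observations: a high-dimensional analysis," *IEEE Journal of Selected Topics in Signal Processing*, vol. 12, 2018.

[6] C.N. Chou, M.B. Wang, "ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA," in *Proc. COLT*, 2020.

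[7] A. Dey, "The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$," arXiv:2607.23914, 2026.

[8] M. Celentano, C. Cheng, A. Montanari, "The high-dimensional asymptotics of first order methods with random data," arXiv:2112.07572, 2021.

[9] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, L. Zdeborová, "Rigorous dynamical mean-field theory for stochastic gradient descent methods," *SIAM Journal on Mathematics of Data Science*, vol. 6, 2024.

[10] J. Baik, G. Ben Arous, S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Annals of Probability*, vol. 33, 2005.

[11] D. Hong, F. Yang, J.A. Fessler, L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," *SIAM Journal on Mathematics of Data Science*, vol. 5, 2023.

[12] S. Pafka, M. Potters, I. Kondor, "Exponential weighting and random-matrix-theory-based filtering of financial covariance matrices for portfolio optimization," arXiv:cond-mat/0402573, 2004.

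[13] A. Guionnet, C. Mazza, "Long time behaviour of the solution to non-linear Kraichnan equations," *Probability Theory and Related Fields*, vol. 131, 2005.

[14] A. Bodin, N. Macris, "Rank-one matrix estimation: analytic time evolution of gradient descent dynamics," in *Proc. COLT*, 2021.

[15] P. Biane, "Processes with free increments," *Mathematische Zeitschrift*, vol. 227, 1998.

[16] M. Anshelevich, "Appell polynomials and their relatives," *International Mathematics Research Notices*, 2004.

[17] K.J. Engel, R. Nagel, *A Short Course on Operator Semigroups*. Springer, 2006.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] A. Nica, R. Speicher, *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.
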